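# The price of sample splitting in the evaluation of treatment personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial used to learn a treatment strategy should also provide evidence that this strategy improves on the reference treatment. Splitting the sample is the simplest way to obtain such evidence, and many full-data methods have been designed to avoid its cost. We determine how large this cost can be, in comparison with every valid method and at every pattern of treatment effects. Let $b$ be the standard error of the average treatment effect divided by the gain to be certified. In a stratified trial, if a full-data procedure certifies that gain with small expected harm, then a split procedure certifies a fixed fraction of it with $O(\log b/\log\log b)$ times as many patients. The bound does not depend on the number of strata or on the learning algorithm. Its order is exact, so no constant factor suffices. Without the condition on harm, the cost can be polynomial in $b$. When covariates are sampled rather than fixed by design, the worst-case cost is $\sqrt b$ up to logarithmic factors in the sample size.

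**Keywords:** Personalized medicine; Sample splitting; Selective inference; Bagging; Hypercontractivity.

## 1 Introduction

Personalized medicine seeks to identify the patients who would do better on an alternative treatment than on the usual one. When they are identified from a randomized trial, the same data must serve two purposes: choosing a strategy, and showing that the chosen strategy is beneficial.

Let $Y^1$ and $Y^0$ be the potential outcomes under the reference and the alternative treatment, higher values being better, and let $\tau(x)=\mathbb E(Y^0-Y^1\mid X=x)$. A strategy is a function $\pi$ with values in $[0,1]$, giving the probability that a patient receives the alternative. Its gain over the reference (Janes et al., 2014) is
$$\Theta_\tau(\pi)=\mathbb E_X[\pi(X)\tau(X)].$$

Balazard et al. (2019) argued that inference should concern the gain of the estimated strategy, and proposed choosing the strategy with the largest lower bound on its gain. They also showed that coverage alone can be misleading, because the few errors of a procedure may be large claims about harmful strategies. They left open how their full-data approach compares with the sample splitting of Li et al. (2016). The same question arises for other methods that learn and evaluate on the same patients (Andrews et al., 2024; Jia et al., 2024; Chernozhukov et al., 2025).

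Cox (1975) calculated the efficiency of splitting in a normal means problem, and Fithian et al. (2014) showed that it is generally inadmissible. For several testing problems it nevertheless attains the minimax rate (Gerber et al., 2023; Kim and Ramdas, 2024). Bastani et al. (2026) compare the difficulty of showing that an improving strategy exists with that of finding one. These results concern particular competitors, worst-case classes, or different tasks. To our knowledge, none bounds what an arbitrary full-data method can save at a given $\tau$.

We give such a bound and show that it is sharp. The relevant quantity is the ratio $b$ of the standard error of the average treatment effect to the gain. It is large when personalization concerns few patients: in the first scenario of Balazard et al., it is about 9 even for the optimal strategy. Evaluating an arbitrary strategy to the required precision multiplies the sample size by order $b^2$. We show that order $\log b/\log\log b$ suffices, provided that the strategy is suitably modified before it is evaluated.

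Section 2 defines the comparison. Section 3 develops the tools used to modify the strategy. Section 4 gives the resulting procedure, the matching lower bound, and the role of expected harm. Section 5 treats binary outcomes and sampled covariates. Longer proofs are in the Appendix.

## 2 Strategy-aware certification

We describe the trial as $n$ pairs of patients, which removes the prognostic term from the notation. The members of pair $i$ share the covariate $X_i$ and are randomized to opposite treatments. Their difference in outcome, alternative minus reference, is
$$Y_i=\tau(X_i)+\sigma\varepsilon_i,$$
where the $\varepsilon_i$ are independent standard normal variables and $\sigma$ is known. The function $\tau$ is unrestricted.

Until Subsection 5.2 the design is *stratified*: the $X_i$ are fixed, possibly all distinct, and $\mathbb P_X$ is their empirical distribution. A trial $k$ times as large consists of $k$ independent *replicates* of this design.

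Inner products and norms of functions are those of $L^2(\mathbb P_X)$, so that $\Theta_\tau(\pi)=\langle\pi,\tau\rangle$. We choose the unit of outcome so that the standard error $\sigma/\sqrt n$ equals 1. For a target gain $g>0$, we then have $b=1/g$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Definition 1.** A *procedure* is a possibly randomized function of the data that returns a strategy $\hat\pi$ and a number $\hat L$. It is *valid at level $\alpha$* if
$$\mathbb P_\tau\big(\hat L>\Theta_\tau(\hat\pi)\big)\le\alpha\quad\text{for all }\tau.$$
It *attains the gain $g$ at $\tau$*, with power $\gamma$ and harm ratio $h$, if
$$\mathbb P_\tau(\hat L\ge g)\ge\gamma,\qquad \mathbb E_\tau\big[\Theta_\tau(\hat\pi)^-\,\mathbb 1_{\hat L\ge g}\big]\le hg.$$

The last inequality limits the expected loss from harmful recommendations to a fraction of the benefit claimed. It is required only at the $\tau$ under consideration. A procedure may abstain by returning $\hat\pi=0$ and $\hat L=0$.

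**Definition 2.** A *split procedure* computes $\hat\pi$ from a training sample and then computes $\hat L$ using an independent evaluation sample. It must be valid for every fixed value of the training sample and of the randomization used in training.

With $k$ replicates, the Kullback–Leibler divergence between the laws under $\tau$ and $\tau-u$ is $k\|u\|^2/2$. Pinsker's inequality gives, for every event $E$,
$$|\mathbb P_\tau(E)-\mathbb P_{\tau-u}(E)|\le \sqrt k\,\|u\|/2. \tag{1}$$
The average $\hat\Theta(\pi)$ of the $\pi(X_i)Y_i$ over $k$ replicates is unbiased, with variance $\|\pi\|^2/k$. By Chebyshev's inequality, a valid bound for a fixed strategy is therefore
$$\hat L=\hat\Theta(\pi)-\|\pi\|/\sqrt{\alpha k}. \tag{2}$$
This bound is useful when $\sqrt k\,\Theta_\tau(\pi)/\|\pi\|$ is large. No other use of the evaluation sample has appreciable power when this ratio is small.

**Proposition 1.** *A split procedure with $k$ evaluation replicates satisfies, with $0/0=0$,*
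$$\mathbb P_\tau(\hat L>0\mid\text{training})\le\alpha+\frac{\sqrt k}{2}\,\frac{\Theta_\tau(\hat\pi)^+}{\|\hat\pi\|}.$$

*Proof.* Fix the training stage and put $u=\Theta_\tau(\hat\pi)^+\hat\pi/\|\hat\pi\|^2$. Under $\tau-u$ the gain of $\hat\pi$ is nonpositive, so $\hat L>0$ has probability at most $\alpha$. Apply (1). □

## 3 Choice of the strategy to be evaluated

### 3.1 What validity says about the gain

Fix a target $g$ and a valid procedure that uses one replicate. Its strategy may be hard to confirm, since a small and unstable subgroup can have a gain much smaller than its standard error. Validity nevertheless forces a margin in every *fixed* direction. Define
$$A=\frac{\hat\pi}{g}\,\mathbb 1_{\hat L\ge g},\qquad\text{so that } 0\le A\le b.$$

**Proposition 2.** *If $\mathbb P_\tau(\hat L\ge g)\ge\gamma$, then for every fixed function $u$,*
$$\mathbb P_\tau\big(\langle A,\tau\rangle\ge1+\langle A,u\rangle\big)\ge\gamma-\alpha-\|u\|/2.$$

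*Proof.* The event $\hat L>\Theta_{\tau-u}(\hat\pi)$ has probability at most $\alpha$ under $\tau-u$, hence at most $\alpha+\|u\|/2$ under $\tau$. Outside this event, $\hat L\ge g$ implies $\langle A,\tau-u\rangle\ge1$. □

We will use a direction $u$ that gives less weight to strategies concentrated on frequently selected patients. Its construction adapts the first-order condition for log-optimal portfolios (Cover and Thomas, 2006, Chapter 16).

**Proposition 3.** *Let $A$ be a bounded nonnegative random function and let $r>0$. The functional*
$$u\mapsto\mathbb E\log(1+\langle A,u\rangle)-\frac{\|u\|^2}{2r^2}$$
*has a unique maximizer over $u\ge0$, called the balancing vector of radius $r$. It satisfies*
$$u=r^2\,\mathbb E\frac{A}{1+\langle A,u\rangle},\qquad \|u\|\le r,\qquad\Big\|\mathbb E\frac{A}{1+\langle A,u\rangle}\Big\|\le\frac1r.$$

*Proof.* The functional is continuous and strongly concave on a closed convex cone, which gives existence and uniqueness. Put $v=\mathbb E[A/(1+\langle A,u\rangle)]\ge0$. The derivative at $u$ toward the feasible point $r^2v$ equals $\|r^2v-u\|^2/r^2$ and must be nonpositive. Hence $u=r^2v$, and $\|u\|^2=r^2\langle v,u\rangle\le r^2$. □

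### 3.2 Averaging over synthetic trials

The expectation in Proposition 3 depends on the unknown $\tau$. We replace it by an average over synthetic trials, as in bagging (Breiman, 1996; see Soloff et al., 2024, for its assumption-free stability).

Given $k$ replicates, let $\bar Y_i$ be the mean of the $k$ observations of pair $i$, and put
$$Y_i^\sharp=\bar Y_i+\sigma\sqrt{1-1/k}\,W_i,$$
with independent standard normal $W_i$. The synthetic trial $Y^\sharp$ has exactly the law of one replicate. We write $\mathbb E^\sharp$ and $\mathbb P^\sharp$ for averages over $W$ and the randomization of the procedure, given the $k$ replicates.

**Proposition 4.** *Let $F$ be a random function computed from one replicate, with $0\le F\le b$ and $\|\mathbb E_\tau F\|\le1/r$ for some $r\le1$. Then*
$$\mathbb E_\tau\|\mathbb E^\sharp F\|^2\le\Lambda^2/r^2,\qquad\text{where }\Lambda=\max(1,b)^{1/k}. \tag{3}$$

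*Proof.* Gaussian hypercontractivity (Nelson, 1973) states that, for independent standard Gaussian vectors $\xi,W$ and $0\le c\le1$,
$$\big\|\mathbb E[f(c\xi+\sqrt{1-c^2}\,W)\mid\xi]\big\|_{L^2}\le\|f(\xi)\|_{L^{1+c^2}}.$$
Apply it with $c^2=1/k$ to $F(x)$, after averaging over the randomization of the procedure. Since $F(x)^{1+1/k}\le b^{1/k}F(x)$,
$$\mathbb E_\tau\big(\mathbb E^\sharp F(x)\big)^2\le b^{2/(k+1)}\big(\mathbb E_\tau F(x)\big)^{2k/(k+1)}.$$
Integrate over $x$ and apply Jensen's inequality. □

An ordinary average of $k$ independent runs would give $\Lambda^2=1+b/k$. The improvement to $b^{2/k}$ is the source of the logarithmic rate below.

## 4 Balanced bagging

### 4.1 Definition

Fix $\alpha,\beta,\gamma\in(0,1)$, $h\ge0$ and $0<\kappa<\gamma-\alpha-h$. Set
$$\eta=\frac{\gamma-\alpha-h-\kappa}{4},\qquad r=\eta,\qquad\rho=\frac{\eta r}{2\Lambda},\qquad J=\Big\lceil\frac{\log(2/\beta)}{\eta}\Big\rceil.$$
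The *balanced bagging* of a procedure uses $(J+2)k$ replicates as follows.

1. From $k$ replicates, compute the balancing vector $\hat u$ of radius $\rho$ for the law of $A$ under $\mathbb P^\sharp$. Form the strategy
$$\tilde\pi=g\,\mathbb E^\sharp\frac{A}{1+\langle A,\hat u\rangle}.$$
2. Do this on $J$ disjoint groups of $k$ replicates.
3. With $k$ further replicates, select the candidate with the largest $\hat\Theta$.
4. With the last $k$ replicates, report the bound (2) for the selected candidate.

Each candidate takes values in $[0,1]$, and this is a split procedure. It uses the original procedure only by running it on synthetic trials. Define
$$\omega(b)=\frac{\log(b+16)}{\log\log(b+16)}.$$

**Theorem 1.** *There is a constant $C$, depending only on $\alpha,\beta,\gamma,h,\kappa$, with the following property. Take any stratified design, any $g>0$, and any procedure on one replicate that is valid at level $\alpha$. For a suitable $k$, its balanced bagging is valid at level $\alpha$ and uses at most $C\omega(b)$ replicates. At every $\tau$ where the original procedure attains $g$ with power $\gamma$ and harm ratio $h$, its balanced bagging attains $\kappa g$ with power $1-\beta$ and harm ratio $\beta$.*

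The proof is in Appendix A1. For example, when $\alpha=h=0.05$ and $\gamma=0.9$, any $\kappa<0.8$ is allowed.

The competitor may use any learning algorithm and any prior knowledge, and may be tailored to the effects at which the comparison is made. In particular, the theorem applies to any max lower bound strategy calibrated to be valid for all $\tau$, wherever it meets the harm condition.

### 4.2 Illustration of the worst case

The factor $\omega(b)$ cannot be reduced by any other split procedure.

**Theorem 2.** *There is a universal $c>0$ with the following property. Fix $\alpha\in(0,1)$ and let $b\to\infty$. For a design with $\lceil b^2\rceil$ equal strata, there are a procedure on one replicate, valid at level $\alpha$, and a finite set $\mathcal T$ of effects such that:*

*(i) The procedure attains $g=1/b$ at every $\tau\in\mathcal T$, with power $1-o(1)$ and harm ratio $o(1)$.*

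*(ii) Every split procedure with at most $c\,\omega(b)$ replicates in each stage has*
$$\min_{\tau\in\mathcal T}\mathbb P_\tau(\hat L>0)\le\alpha+o(1).$$

The proof is in Appendix A2. In the example, the alternative treatment is slightly harmful on average and its effect varies slightly across strata. The full-data procedure personalizes the strata with the largest observed effects, about a fraction $1/b$ of them. Their gain is positive because of the heterogeneity.

That heterogeneity can be measured using *all* strata, as in empirical Bayes corrections for selection (Zhang, 2005; Efron, 2011). We turn this idea into a bound valid for every fixed $\tau$. A split procedure must be valid conditionally on its strategy, and by Proposition 1 it cannot borrow this evidence from strata that it leaves untreated.

### 4.3 Role of the harm condition

Averaging strategies also averages their mistakes. The next result shows that some control of the size of these mistakes is necessary in Theorem 1.

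**Proposition 5.** *(i) Let $0<\kappa<\gamma-\alpha$. If the harm condition on the original procedure is dropped, there is still a split procedure with the guarantees of Theorem 1 that uses $O(1+b)$ replicates.*

*(ii) Along a sequence $b\to\infty$, there are a valid procedure on one replicate and a finite set $\mathcal T$ on which $\mathbb P_\tau(\hat L\ge g)\to1$ uniformly, whereas every split procedure with at most $b^{1/3}$ replicates per stage has $\min_{\mathcal T}\mathbb P_\tau(\hat L>0)\le\alpha+o(1)$.*

The proof is in Appendix A3. In (ii), the procedure verifies that most strata benefit and then personalizes one at random. It has correct coverage, yet its expected gain is negative.

## 5 Extensions of the method

### 5.1 Extension to binary outcomes

Suppose that the two outcomes in pair $i$ are independent Bernoulli variables with means $\mu_0(X_i)$ and $\mu_1(X_i)$. Procedures may use both outcomes and must be valid for all $\mu_0,\mu_1$. We multiply outcomes by $\sqrt n$, so that $\tau=\sqrt n(\mu_0-\mu_1)$. The restriction $b\le\sqrt n$ then means that the target improvement in response rate is at least $1/n$.

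**Proposition 6.** *Let $0<\lambda\le1/2$ and $b\le\sqrt n$. A version of balanced bagging satisfies Theorem 1 at every $(\mu_0,\mu_1)$ with values in $[\lambda,1-\lambda]$, with $C$ also depending on $\lambda$.*

Here the synthetic trial takes each pair from an independently chosen replicate. The proof is in Appendix A4.

### 5.2 Extension to sampled covariates

Return to Gaussian outcomes, and let the $X_i$ be independent draws from a known $\mathbb P_X$, drawn afresh in each replicate. Effects must now be bounded, since otherwise unobserved patients could contribute an arbitrarily large loss. For a given $M\ge1$, we require validity over $\|\tau\|_\infty\le2M\sigma$ and compare procedures at effects with $\|\tau\|_\infty\le M\sigma$.

**Theorem 3.** *Let $b\le\sqrt n$.*

*(i) A version of balanced bagging satisfies Theorem 1 with $\omega(b)$ replaced by $M\sqrt b+M^2$.*

*(ii) Fix $\alpha,\beta\in(0,1)$ and $\kappa>0$. Let $M=8\sqrt{\log n}$, let $b\ge4$ be an integer, and let $n\to\infty$. There are a law $\mathbb P_X$, a finite set $\mathcal T$, and a valid procedure on one replicate that attains $g$ throughout $\mathcal T$ with power $1-\beta$ and harm ratio $o(1)$. Every split procedure with $k$ replicates per stage has*
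$$\min_{\tau\in\mathcal T}\mathbb P_\tau(\hat L\ge\kappa g)\le\alpha+C_{\alpha,\beta}\,k/\sqrt b+o(1).$$

The proof is in Appendix A5. For this $M$, the worst-case cost thus lies between constant multiples of $\sqrt b$ and $\sqrt{b\log n}+\log n$. It is larger than in a stratified trial because the evaluation sample may rarely contain the patient profiles identified in training.

## 6 Discussion

In a stratified trial with unrestricted effects and controlled harm, avoiding sample splitting can save an unbounded factor in sample size, but never more than order $\log b/\log\log b$. The saving is at most a constant when the gain is comparable to the standard error of the average effect. With sampled covariates it can be polynomial. The comparison raised by Balazard et al. therefore depends on whether the trial revisits the same patient profiles.

The upper bounds require changing the strategy: they evaluate a randomized average of the original recommendations. They do not cover settings that forbid randomized strategies, or competitors whose validity relies on a parametric model for $\tau$. The constants have not been optimized and are not intended for planning a trial. We also leave open the exact exponent in Proposition 5 and a matching lower bound for binary outcomes.

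# Supplementary Material

## Appendix A: Proofs

### A1 Proof of Theorem 1

Validity follows from (2). Fix a $\tau$ at which the original procedure attains $g$. The harm condition reads $\mathbb E_\tau\langle A,\tau\rangle^-\le h$.

**Lemma A1.** *Each candidate satisfies*
$$\|\tilde\pi\|\le\frac{2g\Lambda}{\eta r}\qquad\text{and}\qquad\mathbb P_\tau\big(\Theta_\tau(\tilde\pi)\ge(\kappa+2\eta)g\big)\ge\eta.$$

*Proof.* The norm bound is Proposition 3 with radius $\rho$.

Let $u^*$ be the balancing vector of radius $r$ for the law of $A$ under $\mathbb P_\tau$. It is not random. Define
$$F=\frac{A}{1+\langle A,u^*\rangle},\qquad G=\{\langle A,\tau\rangle\ge1+\langle A,u^*\rangle\}.$$
Propositions 2 and 3 give $\mathbb P_\tau(G)\ge\gamma-\alpha-\eta/2$ and $\|\mathbb E_\tau F\|\le1/r$. On $G$,
$$\frac{\langle A,\tau\rangle}{1+\langle A,\hat u\rangle}\ge\frac{1+\langle A,u^*\rangle}{1+\langle A,\hat u\rangle}\ge\frac1{1+\langle F,\hat u\rangle}\ge1-\langle F,\hat u\rangle.$$
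Outside $G$, the leftmost term is at least $-\langle A,\tau\rangle^-$. Now $\langle F,\hat u\rangle\ge0$, and $\hat u$ is constant under $\mathbb E^\sharp$ with norm at most $\rho$. Therefore
$$\frac{\Theta_\tau(\tilde\pi)}g\ge\Gamma\overset{\text{def}}{=}\mathbb P^\sharp(G)-\mathbb E^\sharp\langle A,\tau\rangle^--\rho\,\|\mathbb E^\sharp F\|.$$
The synthetic trial has marginal law $\mathbb P_\tau$, so (3) yields
$$\mathbb E_\tau\Gamma\ge\gamma-\alpha-\frac\eta2-h-\frac{\rho\Lambda}r=\kappa+3\eta.$$
Since $\Gamma\le1$, we also have $\mathbb E_\tau\Gamma\le\kappa+2\eta+\mathbb P_\tau(\Gamma\ge\kappa+2\eta)$. The claim follows. □

*Proof of Theorem 1.* Take $k=\lceil C'\omega(b)\rceil$ with $C'\ge4$. Then
$$\Lambda^2\le\{\log(b+16)\}^{2/C'}\le\sqrt{\log(b+16)}\le\omega(b),$$
so $\Lambda^2/k\le1/C'$. Each estimate in steps 3 and 4 therefore has conditional standard deviation at most $\delta g$, where $\delta=2/(\eta r\sqrt{C'})$.

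With probability at least $1-(1-\eta)^J\ge1-\beta/2$, some candidate has gain at least $(\kappa+2\eta)g$. Choose $C'$ so large that
$$4(J+1)\delta^2/\eta^2\le\beta/2,\qquad\delta/\sqrt\alpha\le\eta/2,\qquad\delta\le\beta\kappa.$$
By Chebyshev's inequality, all $J+1$ estimates are within $\eta g/2$ of their targets with probability at least $1-\beta/2$. On these two events, the selected candidate has gain at least $(\kappa+\eta)g$, and its bound (2) is at least $\kappa g$.

Finally, whenever the reported bound is positive, the negative part of the gain is at most the absolute error of the last estimate. The expectation of that error is at most $\delta g\le\beta\kappa g$. □

### A2 Proof of Theorem 2

With $d$ equal strata, let $Z_x$ be the mean outcome in stratum $x$ divided by $\sqrt d$, and put $\theta_x=\tau(x)/\sqrt d$. The $Z_x$ are independent $\mathcal N(\theta_x,1)$ variables, and
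$$\Theta_\tau(\pi)=\frac1{\sqrt d}\sum_x\pi(x)\theta_x,\qquad\frac{\Theta_\tau(\pi)}{\|\pi\|}=\sum_xa_x\theta_x, \tag{4}$$
where $a$ is the nonnegative Euclidean unit vector proportional to $\pi$.

Let $\bar\Phi$ be the standard normal survival function. Take $d=\lceil b^2\rceil$ and define $t$ by $\bar\Phi(t)=g$. Then $t^2\sim2\log b$ and $g\sqrt d\ge1$. Put
$$R(\theta)=\frac{\bar\Phi(t-\theta)}{\bar\Phi(t)},\qquad q(\theta)=\frac t4\sin^2\theta\,(1-t^2\sin^2\theta).$$

**Lemma A2.** *For $t$ large enough and all $\theta\le2t^2$,*
$$R(\theta)(1-e^{-\theta})\ge\theta+q(\theta).$$

*Proof.* We have $q(\theta)\le\frac14\min(t\theta^2,1/t)$, so it suffices to prove the inequality with this bound in place of $q$.

For $0\le\theta\le t$, the normal density is at least $t\bar\Phi(t)$ on $[t-\theta,t]$, so $R(\theta)\ge1+t\theta$. The same holds for $t\le\theta\le2t^2$, because there $R(\theta)\ge b/2\ge1+2t^3$. Using $1-e^{-\theta}\ge\theta/(1+\theta)$, we get
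$$R(\theta)(1-e^{-\theta})\ge\theta+\frac{(t-1)\theta^2}{1+\theta}.$$
For $t\ge2$, the last term is at least $t\theta^2/4$ when $\theta\le1$, and at least $1/2$ otherwise.

For $\theta=-y<0$, use $R(-y)\le e^{-ty}$ and $e^y-1\le ye^y$. They give
$$R(-y)(1-e^y)\ge-y+y\big(1-e^{-(t-1)y}\big)\ge-y+\min(ty^2/4,\;y/2).$$
If the minimum is $y/2$, then $y\ge2/t$, so it is at least $1/t$. □

**The procedure.** The function $q$ is a linear combination of $1$, $\cos2\theta$ and $\cos4\theta$, with coefficients $O(t^3)$. If $Z\sim\mathcal N(\theta,1)$, then $e^{j^2/2}\cos(jZ)$ has mean $\cos(j\theta)$. Hence there is a statistic $\Psi(Z)$ with mean $\theta+q(\theta)$ and standard deviation at most $C_0t^3$ for every $\theta$, where $C_0$ is universal.

Abstain if $\max_xZ_x>t^2$. Otherwise return $\hat\pi(x)=\mathbb 1_{Z_x>t}$ and
$$\hat L=\frac1{\sqrt d}\Big[g\Big(\sum_x\Psi(Z_x)-C_0t^3\sqrt{2d/\alpha}\Big)-\log\frac2\alpha\Big].$$

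**Validity.** If some $\theta_x>2t^2$, the probability of not abstaining is at most $\bar\Phi(t^2)\le\alpha$ for large $t$. Otherwise, put
$$S=\sum_x\theta_x\mathbb 1_{Z_x>t},\qquad Q=\sum_x\{\theta_x+q(\theta_x)\}.$$
By Lemma A2,
$$\mathbb Ee^{-S}=\prod_x\big\{1-gR(\theta_x)(1-e^{-\theta_x})\big\}\le e^{-gQ}. \tag{5}$$
Markov's inequality gives $S\ge gQ-\log(2/\alpha)$ with probability at least $1-\alpha/2$. Chebyshev's inequality gives $Q\ge\sum_x\Psi(Z_x)-C_0t^3\sqrt{2d/\alpha}$ with probability at least $1-\alpha/2$. Unless the procedure abstains, its gain is $S/\sqrt d$. It is therefore valid.

**Proof of (i).** Set
$$\epsilon^2=t^3/\sqrt d,\qquad\mu=t\epsilon^2/8,\qquad\theta_x=-\mu+\epsilon\xi_x,\quad\xi_x\in\{-1,1\}.$$
Let $\mathcal T$ consist of these effects with $|d^{-1}\sum_x\xi_x|\le\epsilon$. Note that $\epsilon$ tends to zero faster than any power of $1/t$. Uniformly on $\mathcal T$, we have $q(\theta_x)\sim t\epsilon^2/4$, and so
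$$Q\sim dt\epsilon^2/8=t^4\sqrt d/8.$$
The probability of abstention is at most $d\,\bar\Phi(t^2-1)\to0$. Hence $\hat L/g=(1+o(1))t^4/8+O_{\mathbb P}(t^3)$, and the power tends to 1. By (5) and $g\sqrt d\ge1$, the expected harm is at most
$$\mathbb ES^-/\sqrt d\le g\,\mathbb Ee^{-S}\le g\,e^{-t^4/9}$$
for large $t$.

**Proof of (ii).** Give the $\xi_x$ independent uniform signs. This prior puts mass at least $1-1/(d\epsilon^2)\to1$ on $\mathcal T$. Since a procedure may ignore data, we can give each stage
$$k=\lfloor t^2/(6000\log t)\rfloor$$
replicates. This number is of order $\omega(b)$.

Write the training means as $\bar Z_x=\theta_x+N_x/\sqrt k$, with $N_x$ standard normal. Given the training sample, the $\theta_x$ are independent, with variances at most $\epsilon^2$ and means
$$m_x=-\mu+\epsilon\tanh\{k\epsilon(\bar Z_x+\mu)\}\le-\mu+k\epsilon^3+\sqrt k\,\epsilon^2N_x^+.$$
For large $t$ we have $k\epsilon^3\le\mu/2$, so
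$$m_x^+\le\sqrt k\,\epsilon^2\Big(N_x-\frac{t}{16\sqrt k}\Big)^+.$$
Using $\mathbb E\{(N_x-y)^+\}^2\le e^{-y^2/2}$ for $y\ge0$, we obtain
$$k\sum_x\mathbb E(m_x^+)^2\le k^2t^6e^{-t^2/(512k)}\le1/t.$$
For any nonnegative unit vector $a$ chosen in training,
$$\mathbb E\Big[\Big(\sum_xa_x\theta_x\Big)^+\,\Big|\,\text{training}\Big]\le\Big(\sum_x(m_x^+)^2\Big)^{1/2}+\epsilon. \tag{6}$$
By (4) and Proposition 1, the prior average of $\mathbb P_\tau(\hat L>0)$ is at most $\alpha+(t^{-1/2}+\sqrt k\,\epsilon)/2=\alpha+o(1)$. Restricting the prior to $\mathcal T$ proves (ii). □

### A3 Proof of Proposition 5

**(i)** Apply Proposition 2 to the constant function $u=\gamma-\alpha$. With probability at least $u/2$, we have $\Theta_\tau(\hat\pi)\ge g+u\,\mathbb E_X\hat\pi$. On that event the strategy
$$\tilde\pi=\frac{g\,\hat\pi}{g+u\,\mathbb E_X\hat\pi}$$
has gain at least $g$. Since $\|\hat\pi\|^2\le\mathbb E_X\hat\pi$, it always satisfies $\|\tilde\pi\|^2\le g/(4u)$. Its standard error on $k$ replicates is thus at most $g\sqrt{b/(4uk)}$. Generate a constant number of independent candidates, and select and evaluate as in Appendix A1, with $k$ a large multiple of $1+b$.

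**(ii)** Use $d$ equal strata and the notation (4). Put $\epsilon=d^{-1/9}$, $\nu=8/\alpha$ and $g=\epsilon/(2\sqrt d)$, so that $b=2d^{11/18}$.

Let $\ell$ be the tangent to $y\mapsto(y-1)^{-2}$ at $-\nu$, and define the quartic
$$p(y)=(y-1)^2\{\ell(y)+48(y+\nu)^2\}.$$
The second derivative of $(y-1)^{-2}$ is at most 96 on $y\le1/2$, so $p\ge1$ there. Also $\ell>0$ on $[-\nu,\infty)$, so $p\ge0$ everywhere. Finally, $p(1)=0$ and $p(-\nu)=1$.

Replacing each power $\theta_x^j$ by the Hermite polynomial $H_j(Z_x)$ gives an unbiased estimator $\hat p$ of $\bar p=d^{-1}\sum_xp(\theta_x/\epsilon)$, as in Cai and Low (2011). If $\max_x|\theta_x|\le2\log d$, its standard deviation is $O(\epsilon^{-4}d^{-1/2}\log^4d)=o(1)$.

Abstain if $\max_x|Z_x|>\log d$ or $\hat p>3\alpha/8$. Otherwise personalize one uniformly chosen stratum and report $\hat L=g$. If $\max_x|\theta_x|>2\log d$ or $\bar p>\alpha/2$, the procedure abstains with probability tending to 1, uniformly. In the remaining case, at most a fraction $\alpha/2$ of the strata have $\theta_x<\epsilon/2$. The procedure is therefore valid for large $d$.

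Let the $\theta_x$ be independent, equal to $-\nu\epsilon$ with probability $\alpha/4$ and to $\epsilon$ otherwise. Let $\mathcal T$ contain the configurations in which the negative fraction lies in $[\alpha/5,\alpha/3]$. Its prior mass tends to 1. On $\mathcal T$, the power tends to 1 uniformly and the expected gain is negative.

If $k\le b^{1/3}$, then $k\epsilon^2=O(d^{-1/54})$. The training log-likelihood ratio in stratum $x$ is $O(k\epsilon^2+\sqrt k\,\epsilon|N_x|)$, and its maximum absolute value tends to zero in probability. The prior mean of $\theta_x$ is below $-\epsilon$, so all posterior means are negative with probability tending to 1. Posterior standard deviations are $O(\epsilon)$. The argument of (6) and Proposition 1 now bound the average power by $\alpha+o(1)$. □

### A4 Proof of Proposition 6

Appendix A1 uses the sampling model in three places: the shift by $u^*$, inequality (3), and the variance of $\hat\Theta$. We check each.

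Take $r=\eta\sqrt\lambda/2$, keeping $\rho=\eta r/(2\Lambda)$. Proposition 3 gives $0\le u^*\le r^2b\le\lambda\sqrt n$. Thus $\mu_0-u^*/\sqrt n$ is a response probability, and it yields the effect $\tau-u^*$. The divergence of the shifted trial from the original one is at most $\|u^*\|^2/\{\lambda(1-\lambda)\}$. Their total variation distance is therefore at most $r/\sqrt\lambda=\eta/2$, as required.

Two synthetic trials use the same replicate for a given pair with probability $1/k$, independently across pairs. Hence, for a function $f$ with Hoeffding decomposition $\sum_If_I$,
$$\mathbb E(\mathbb E^\sharp f)^2=\sum_Ik^{-|I|}\,\mathbb Ef_I^2.$$
The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) applies to a product of finite probability spaces whose atoms have mass at least $\lambda_0$. It states that
$$\sum_Ic^{2|I|}\,\mathbb Ef_I^2\le\|f\|_{L^{j/(j-1)}}^2\quad\text{if } j>2\text{ and }0\le c\le(j-1)^{-1/2}\lambda_0^{1/2-1/j}.$$
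Take $\lambda_0=\lambda^2$, $c=k^{-1/2}$ and $j=1+\lambda^2k>2$. The proof of Proposition 4 then gives (3) with $\Lambda=\max(1,b)^{1/(\lambda^2k)}$.

Finally, the variance of $\hat\Theta(\pi)$ is at most $\|\pi\|^2/k$ for all response probabilities. Appendix A1 now applies with $k=\lceil C'\omega(b)/\lambda^2\rceil$. □

### A5 Proof of Theorem 3

**(i)** Inequality (1) is unchanged. Also $0\le u^*\le r^2b\le\sqrt n=\sigma$, so $\tau-u^*$ belongs to the class over which validity is required.

Let the synthetic trial be one of the $k$ replicates, chosen uniformly. For $F$ as in Proposition 4,
$$\mathbb E\|\mathbb E^\sharp F\|^2\le\|\mathbb EF\|^2+\frac{\mathbb E\|F\|^2}k\le\frac1{r^2}+\frac{b}{kr}.$$
Thus (3) holds with $\Lambda^2=1+b/k$.

The variance of $\hat\Theta(\pi)$ is at most $(1+4M^2)\|\pi\|^2/k$, so we multiply the penalty in (2) by $\sqrt{1+4M^2}$. Appendix A1 applies once $(1+4M^2)\Lambda^2/k$ is a sufficiently small constant. This holds for $k=\lceil C'(M\sqrt b+M^2)\rceil$ with $C'$ large.

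**(ii)** Let $X$ be uniform on $d=bn$ profiles. Given signs $\xi_x$, put $\tau(x)=a$ if $\xi_x=1$ and $\tau(x)=-M\sigma$ otherwise. Here $a$ is a constant chosen below, and $a\le M\sigma$ for large $n$. Let $\mathcal T$ contain the configurations with at least 45% positive signs.

For each observed profile, keep its first outcome $Y_x$. Following the randomization device of Rasines and Young (2023), form the independent variables
$$U_x=Y_x+\sigma W_x,\qquad V_x=Y_x-\sigma W_x,$$
with standard normal $W_x$. Personalize the set $S$ of observed profiles with $U_x>-M\sigma/2$, and report
$$\hat L=\frac1d\Big(\sum_{x\in S}V_x-\sigma\sqrt{2|S|/\alpha}\Big).$$
Conditioning on the covariates and the $U_x$, Chebyshev's inequality shows that this is valid for every $\tau$.

On $\mathcal T$, an observed profile is classified with the wrong sign with probability at most $e^{-M^2/16}=n^{-4}$. Each successive pair has a previously unseen positive profile with conditional probability at least $0.45-1/4$. Thus, with probability tending to 1, $S$ contains only positive profiles and $n/6\le|S|\le n$.

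The conditional standard deviation of $\sum_{x\in S}V_x$ is at most $\sqrt2\,n$. A sufficiently large $a=a(\alpha,\beta)$ therefore gives $\hat L\ge n/d=g$ with probability at least $1-\beta$. The expected harm is at most $gM\sigma n^{-4}=o(g)$.

Now consider a split procedure, and give the $\xi_x$ independent uniform signs. This prior puts mass tending to 1 on $\mathcal T$. Obtain $\tau'$ from $\tau$ by setting the effect to zero at every positive profile seen in training. At most $kn$ profiles change, so
$$\|\tau-\tau'\|^2\le a^2k/b,\qquad\Theta_{\tau'}(\hat\pi)\le\frac ad\sum_{x\text{ unseen}}\hat\pi(x)\xi_x.$$
Given the training stage, the last expression has mean zero and variance at most $a^2/d$. Hence
$$\mathbb P\big(\Theta_{\tau'}(\hat\pi)\ge\kappa g\big)\le\frac{a^2b}{\kappa^2n}=o(1).$$
Outside this event, conditional validity at $\tau'$ and (1) bound the conditional probability of $\hat L\ge\kappa g$ under $\tau$ by $\alpha+ak/(2\sqrt b)$. Averaging over the prior and restricting to $\mathcal T$ completes the proof. □
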